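\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\title{From Additive to Submodular Prophet Inequalities:\\
The Worst-Case Loss over Downward-Closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
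Chekuri and Livanos showed that a constraint with a greedy Online Contention
Resolution Scheme (OCRS) has a prophet inequality for submodular objectives. We
ask whether an ordinary, additive prophet inequality is already enough. It is
not, and for monotone objectives and a known arrival order we determine the
worst-case loss exactly. A downward-closed constraint with additive ratio
$\alpha$ and correlation gap $\kappa$ has submodular ratio at least
$(1-1/e)\alpha\kappa$, and this bound is best possible for every pair
$\alpha,\kappa\in(0,1)$. All ratios refer to algorithms with unlimited
computation.

We also show that the known monotone guarantee $c(1-e^{-b})$ from a
$(b,c)$-selectable greedy OCRS is best possible for all $b$ and $c$, even among
constraints that are almost lossless for additive objectives. Finally, we
construct a constraint on $n$ days with additive ratio $1-o(1)$ and submodular
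ratio $(\log n)^{-2+o(1)}$. The same construction shows that prophet
inequalities do not compose. Two constraints with additive ratio $1-o(1)$ can
have an intersection with additive ratio $(\log n)^{-2+o(1)}$, and no
downward-closed constraint has a worse exponent.
\end{abstract}

\section{Introduction}\label{sec:intro}

A prophet inequality compares an online algorithm with a prophet who knows the
future. Independent non-negative values with known distributions are revealed
one per day, and each must be accepted or rejected at once. If only one value may
be accepted, the best competitive ratio is $1/2$ \cite{ks}. It remains $1/2$ when
the accepted days must be independent in a matroid \cite{kw}, and it tends to $1$
under a large cardinality bound \cite{hks}. Every downward-closed constraint on
$n$ days admits ratio $\Omega(1/\log^2 n)$ \cite{rub}, and some admit only
$O((\log\log n/\log n)^2)$ \cite{rs26}. In all of these results the objective is
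\emph{additive}: the algorithm earns the sum of the accepted values.

\medskip\noindent{\bf Submodular Prophet Inequalities:}
Rubinstein and Singla \cite{rs17} introduced the Submodular Prophet Inequality
(SPI) problem. Day $i$ now reveals a random element $X_i$ of a finite set
$\cU_i$. The sets $\cU_i$ are disjoint and the days are independent. The
algorithm accepts a feasible set $T$ of days and earns $f(\{X_i:i\in T\})$, where
$f$ is a known submodular function on $\cU=\bigcup_i\cU_i$. Rubinstein and Singla
obtained a constant ratio for matroids. Chekuri and Livanos \cite{cl} turned this
into a general framework. For monotone $f$, a $(b,c)$-selectable greedy Online
Contention Resolution Scheme (OCRS) \cite{fsz} gives a ratio arbitrarily close to
$ce^{-b}(1-e^{-b})$. Qiu and Singla \cite{qs} improved this to $c(1-e^{-b})$.

\medskip\noindent{\bf Motivation and technical challenges:}
One motivation for the SPI model was the theorem of Feldman and Zenklusen
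\cite{fz} that the submodular matroid secretary problem ``goes linear'': an
algorithm for additive objectives yields one for submodular objectives. The
framework of \cite{cl} assumes more than an additive prophet inequality. An OCRS
competes with a fractional relaxation \cite{ls}, which can be worth much more than
the prophet. The distance between these two benchmarks is measured by the
\emph{correlation gap of the constraint} \cite{cvz}. This leaves three questions.
\begin{enumerate}
\item Does a good additive prophet inequality for a constraint imply a good
submodular one?
\item Can a better algorithm extract more than $c(1-e^{-b})$ from an OCRS?
\item Greedy OCRSs can be combined to handle intersections of constraints
\cite{fsz}. Can prophet inequalities be combined too?
\end{enumerate}
The standard hard constraints do not settle these questions, since they are
already hard for additive objectives. A separation needs a constraint on which one
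submodular instance is hard while \emph{every} additive instance is easy. This
includes additive instances that put their value on an arbitrary part of the hard
structure, with arbitrary weights and probabilities.

\subsection{Our contributions}

We answer all three questions negatively. For a constraint $\cC$, let
$\alpha(\cC)$ and $\sigma(\cC)$ be the optimal ratios for additive and for
monotone submodular objectives. Here the arrival order is arbitrary but known in
advance, and computation is unlimited. Let $\kappa(\cC)\le1$ be the correlation
gap of $\cC$. Section~\ref{sec:prelim} has the formal definitions.

\paragraph{The exact loss:} Our main theorem identifies what $\alpha$ and $\kappa$
imply about $\sigma$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Every downward-closed constraint satisfies
$\sigma(\cC)\ge(1-1/e)\,\alpha(\cC)\,\kappa(\cC)$.
\item[(ii)] For all $\alpha_0,\kappa_0\in(0,1)$ and $\eps>0$ there is a
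downward-closed constraint with
\[
\alpha(\cC)\ge\alpha_0,\qquad \kappa(\cC)\ge\kappa_0,\qquad
\sigma(\cC)\le(1-1/e)\,\alpha_0\kappa_0+\eps .
\]
\end{enumerate}
\end{theorem}

The three factors are the correlation gap of the objective, the cost of deciding
online, and the correlation gap of the constraint. In the worst case they multiply
exactly. In particular, $\sigma$ can be arbitrarily small while $\alpha$ is
arbitrarily close to $1$. Both ratios compare the algorithm with the true prophet,
so neither correlation gap is an artifact of using a relaxation. Part~(i) has a
short proof, and the main work is in part~(ii).

\paragraph{Optimality of the OCRS framework:} The guarantees of \cite{cl,qs} hold
against an \emph{almighty} adversary, who chooses the order knowing all
realizations and all coins of the algorithm. The next theorem shows that the bound
of \cite{qs} cannot be improved, in that model or under friendlier orders.

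\begin{theorem}\label{thm:ocrs}
For all $b,c\in(0,1]$ and $\eps>0$ there is a downward-closed constraint with the
following properties.
\begin{enumerate}
\item[(i)] Every additive instance has a $(1-\eps)$-competitive algorithm against
the almighty adversary.
\item[(ii)] The constraint has a $(b,c-\eps)$-selectable greedy OCRS.
\item[(iii)] On some SPI instance with a coverage objective, no online algorithm
has ratio above $c(1-e^{-b})+\eps$, even if it may choose the arrival order.
\end{enumerate}
\end{theorem}

\paragraph{Size of the separation, and intersections:} An almost lossless additive
guarantee can coexist with hardness of the order found in \cite{rs26} for
unrestricted constraints.

\begin{theorem}\label{thm:large}
For infinitely many $n$, and every $\eps\in[(\log n)^{-1/2},1/2]$, there are a
downward-closed constraint $\cC$ and a partition matroid $\cM$ on $n$ days such
that each of them has additive ratio at least $1-\eps$ against the almighty
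adversary, while
\[
\max\{\sigma(\cC),\ \alpha(\cC\cap\cM)\}
=O\!\left(\frac1\eps\Big(\frac{\log\log n}{\log n}\Big)^2\right).
\]
\end{theorem}

Take $\eps=1/\log\log n$. Then two constraints of ratio $1-o(1)$ have an
intersection of ratio $(\log n)^{-2+o(1)}$. The exponent $2$ is optimal by
\cite{rub}. Table~\ref{tab:results} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Assumption on the constraint & Objective & Guarantee & Limit proved here\\
\hline\hline
Additive ratio $\alpha$, gap $\kappa$ & submodular & $(1-1/e)\alpha\kappa$ (here)
& $(1-1/e)\alpha\kappa$\\
\hline
$(b,c)$-selectable greedy OCRS & submodular & $c(1-e^{-b})$ \cite{qs}
& $c(1-e^{-b})$\\
\hline
Intersection of two of ratio $1-o(1)$ & additive & $\Omega(\log^{-2}n)$ \cite{rub}
& $(\log n)^{-2+o(1)}$\\
\hline
\end{tabular}
\caption{Worst-case ratios for a known order. Submodular objectives are monotone.
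Arbitrarily small errors are omitted in the first two rows.}
\label{tab:results}
\end{table}

These are worst-case statements, and our hard constraints are built for the
purpose. They do not determine the optimal SPI ratio for a specific class such as
matroids.

\subsection{Brief overview of technical ideas}

\emph{The positive result:} The value kept by a contention resolution scheme is
usually bounded by a telescoping sum of marginal values, together with a
monotonicity assumption on the scheme \cite{cvz}. We telescope in the reverse of
the arrival order. Each marginal value is then taken with respect to the future,
which is independent of the online decision. No assumption on the additive
algorithm is needed.

\smallskip\noindent\emph{Hiding hardness from additive objectives:} We start from
the constraint of Babaioff, Immorlica and Kleinberg \cite{bik}, where one must
choose among many disjoint rows. We add feasible sets that are as large as a row
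but lie in a narrow block of columns. Our submodular objective saturates on a
block, so it gains little from these sets. To handle all additive instances, we ask
how likely the prophet is to use a day, given only the value of that day. Days for
which this is unlikely have many substitutes, and one block pays for them. The other
days confine the prophet to a short list of partition matroids. A small allowance
of extra days makes the values of these matroids concentrated, so the algorithm can
commit to one of them in advance.

\smallskip\noindent\emph{Lowering $\alpha$ but not $\kappa$:} We join several such
constraints of very different sizes. The choices in later phases require that a
tiny, unpredictable part of each earlier phase be left out. This costs almost
nothing offline. An online algorithm cannot tell which part to leave out.

\smallskip\noindent\emph{Reaching $\log^2n$:} We replace the rows by paths through
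layers of decreasing size, following the ``big decisions first'' idea of Rubinstein
and Singla \cite{rs26}. We build the layers from list-recoverable random codes,
which supply the short list needed in the additive analysis.

\subsection{Other related work}

Lucier \cite{lucier} surveys prophet inequalities. The correlation gap of monotone
submodular functions was determined in \cite{ccpv,adsy}. Chekuri, Vondr\'ak and
Zenklusen \cite{cvz} showed that the correlation gap of a constraint equals the
quality of its best offline contention resolution scheme. Lee and Singla \cite{ls}
proved an online counterpart of that duality.

Zhang \cite{zhang} studies tight bounds for unrestricted downward-closed
constraints. Zhang and Zhang \cite{zz} show that a \emph{union} of $k$ systems with
constant ratios has ratio $\Omega(\log\log k/\log k)$. Theorem~\ref{thm:large}
shows that intersections behave very differently, already for two systems. Abdi et
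al.\ \cite{abhkm} obtain the optimal ratio $1/e$ for the monotone submodular
matroid secretary problem. They also prove an information-theoretic limit of
$1-1/e$ for large cardinality bounds, using a coverage construction that they adapt
from Udwani and Wajc. The objective in Section~\ref{sec:hard} is of the same kind.
Our contribution there is the constraint and its additive analysis.

\paragraph{Organization:} Section~\ref{sec:prelim} gives definitions and tools.
Section~\ref{sec:positive} proves Theorem~\ref{thm:main}(i), and
Section~\ref{sec:gadget} proves Theorem~\ref{thm:ocrs}. Section~\ref{sec:lock}
builds on it to prove Theorem~\ref{thm:main}(ii). Section~\ref{sec:large} proves
Theorem~\ref{thm:large}. Open questions are in Section~\ref{sec:conclusion}, and
three auxiliary lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Preliminaries}\label{sec:prelim}

A \emph{constraint} is a pair $\cC=(\cN,\cI)$, where $\cN$ is a finite set of days
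and $\cI\subseteq2^\cN$ is non-empty and downward-closed. Let $\cP$ be the convex
hull of the indicator vectors of the sets in $\cI$. For a vector $x$, the random set
$R(x)$ contains each $i$ independently with probability $x_i$. All distributions
have finite support, and all objectives satisfy $f(\emptyset)=0$. We write
$f(A\mid B)=f(A\cup B)-f(B)$. The prophet's expected value is $\opt$.

\begin{definition}[Optimal ratios]
The ratio $\alpha(\cC)$ is the largest number such that, for all independent
non-negative values and every fixed order, some online algorithm that knows the
distributions and the order earns at least $\alpha(\cC)\opt$ in expectation. The
ratio $\sigma(\cC)$ is defined in the same way for SPI instances with a monotone
submodular objective.
\end{definition}

\begin{definition}[Correlation gap of a constraint \cite{cvz}]
The correlation gap $\kappa(\cC)$ is the largest number such that
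\[
\E\big[\max\{w(S):S\subseteq R(x),\ S\in\cI\}\big]\ge\kappa(\cC)\sum_iw_ix_i
\qquad\text{for all }x\in\cP,\ w\ge0 .
\]
\end{definition}

\begin{definition}[Greedy OCRS \cite{fsz}]
A $(b,c)$-selectable greedy OCRS assigns to each $x\in b\cP$ a random
downward-closed family $\cF\subseteq\cI$, independent of $R(x)$, such that every day
is \emph{selectable} with probability at least $c$. Day $i$ is selectable if
$I\cup\{i\}\in\cF$ for every $I\in\cF$ with $I\subseteq R(x)$.
\end{definition}

The multilinear extension of $f$ is $F(z)=\E f(R(z))$. The concave closure $f^+(z)$
is the maximum of $\E f(S)$ over all random sets $S$ with marginals $z$.

\begin{lemma}\label{lem:gap}
Let $f$ be non-negative and submodular, and let $z\in[0,1]^\cU$. If $f$ is
monotone, then $F(z)\ge(1-1/e)f^+(z)$ \cite{ccpv,adsy}. In general, there is
$0\le y\le z$ with $F(y)\ge f^+(z)/e$ \cite{fns,cl}.
\end{lemma}

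Our constructions use partition matroids with large capacities.

\begin{definition}[Wide matroids]
A partition matroid $M$ on $\cN$ is \emph{$s$-wide} if every part $Q$ has an integer
capacity $u_Q\ge s$. A capacity may exceed the size of its part. Given additive
values $X_i$, let $V_M$ be the largest value of an independent set, and let
\[
\LP(M)=\max\Big\{\sum_i\E[X_i\,y_i(X_i)]\ :\ 0\le y_i(\cdot)\le1,\quad
\sum_{i\in Q}\E[y_i(X_i)]\le u_Q\ \text{ for all }Q\Big\}.
\]
\end{definition}

The next two lemmas use standard concentration arguments and are proved in
Appendix~\ref{app:lemmas}. The first is a weak form of the large-capacity prophet
inequality of \cite{hks}. The second says that choosing among few wide matroids in
hindsight is of little use.

\begin{lemma}\label{lem:round}
If $M$ is $s$-wide, some online algorithm earns at least $(1-2s^{-1/3})\LP(M)$
under $M$ against the almighty adversary.
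\end{lemma}

\begin{lemma}\label{lem:few}
Let $M_1,\dots,M_K$ be $s$-wide with $0<\ln K\le s$, and let $a_1,\dots,a_K\ge0$ be
constants. Then
\[
\E\Big[\max_j\,(V_{M_j}+a_j)\Big]\le
\Big(1+2\sqrt{\tfrac{\ln K}{s}}\Big)\max_j\,\big(\LP(M_j)+a_j\big).
\]
\end{lemma}

In all our hard instances, each day is \emph{active} independently with the same
probability $p$. Formally $\cU_i=\{i,\bot_i\}$, and $f$ ignores the elements
$\bot_i$. We may assume that algorithms accept only active days.

\begin{observation}\label{obs:flag}
Suppose that some days are \emph{flagged} on arrival, before their realization is
seen, by a rule that depends only on the run so far. If every run flags at most $m$
days of a set $Q$, then the expected number of active flagged days in $Q$ is at most
$pm$.
\end{observation}

Indeed, each arriving day is active with probability $p$ given the run so far. This
remains true when the algorithm chooses which day comes next.

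\section{From Additive to Submodular Objectives}\label{sec:positive}

Fix an SPI instance, and number the days in order of arrival.

\subsection{An upper bound on the prophet's value}

We use the relaxation of \cite{rs17,cl}. Let $z_e$ be the probability that the
prophet selects the element $e\in\cU$. Then $f^+(z)\ge\opt$. Fix any $0\le y\le z$,
and put $x_i=\sum_{e\in\cU_i}y_e$. The prophet's set of days is always feasible and
$\cP$ is downward-closed, so $x\in\cP$.

When $X_i=e$, \emph{mark} day $i$ with probability $y_e/\Pr[X_i=e]\le1$. Let
$Z_i=\{X_i\}$ if day $i$ is marked, and $Z_i=\emptyset$ otherwise. The sets $Z_i$ are
independent, and the set of marked days is distributed as $R(x)$. Write
$Z=\bigcup_iZ_i$ and $Z_{>i}=\bigcup_{j>i}Z_j$.

For every $S$ disjoint from $\cU_i$, submodularity gives
\[
\E f(R(y)\cap\cU_i\mid S)\le\sum_{e\in\cU_i}y_ef(\{e\}\mid S)=\E f(Z_i\mid S).
\]
Replacing $R(y)\cap\cU_i$ by $Z_i$ one day at a time shows that $\E f(Z)\ge F(y)$.
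This is a special case of the submodular dominance of \cite{qs}.

\subsection{Rounding with an additive algorithm}

\begin{lemma}\label{lem:transfer}
For every submodular $f$, some online algorithm earns at least
$\alpha(\cC)\kappa(\cC)F(y)$.
\end{lemma}

\begin{proof}
Let $w_i=\E[f(Z_i\mid Z_{>i})\mid i\text{ is marked}]$, with $w_i=0$ if $x_i=0$. By
telescoping, $\sum_iw_ix_i=\E f(Z)\ge F(y)$.

Consider the additive instance in which day $i$ has value $\max\{w_i,0\}$ if it is
marked, and value $0$ otherwise. Its prophet earns at least $\kappa(\cC)F(y)$. Run an
optimal online algorithm for this instance, rejecting all days of value zero. Its
output $T$ satisfies $\sum_iw_i\Pr[i\in T]\ge\alpha(\cC)\kappa(\cC)F(y)$.

Accept the same days in the SPI instance. By submodularity,
\[
f\Big(\bigcup_{i\in T}Z_i\Big)
=\sum_{i\in T}f\Big(Z_i\ \Big|\bigcup_{j\in T,\,j>i}Z_j\Big)
\ge\sum_{i\in T}f(Z_i\mid Z_{>i}).
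\]
The event $i\in T$ depends only on which of the days $1,\dots,i$ are marked and on
the coins of the additive algorithm. Given that $i$ is marked, this event is
independent of $(Z_i,Z_{>i})$. Hence the right side has expectation
$\sum_iw_i\Pr[i\in T]$.
\end{proof}

Taking $y=z$ and applying Lemma~\ref{lem:gap} proves Theorem~\ref{thm:main}(i). The
second half of Lemma~\ref{lem:gap} gives ratio $\alpha(\cC)\kappa(\cC)/e$ for
non-negative submodular objectives that need not be monotone, again for a known
order.

\section{A Constraint That Is Easy for Additive Objectives}\label{sec:gadget}

Fix $b,c\in(0,1]$ and an integer $D\ge1$. Let $s$ be a large integer, and put
\[
k=s^2,\qquad \ell=Dk,\qquad \phi(u)=1-(1-1/k)^u,\qquad \beta=c\,\phi(bk)+1/D .
\]
The function $\phi$ is increasing and concave. In this section $o(1)$ refers to
$s\to\infty$ with $b,c,D$ fixed. Thus $\beta=c(1-e^{-b})+1/D+o(1)$.

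The set of days is $[r]\times[D]\times[k]$, where $r$ is arbitrary. No error term
below depends on $r$. The \emph{rows} are the sets
$A_\rho=\{\rho\}\times[D]\times[k]$, and the \emph{blocks} are the sets
$B_j=[r]\times\{j\}\times[k]$. Call a vector $u\in\mathbb{Z}_{\ge0}^D$ \emph{cheap} if
\[
\sum_ju_j\le\ell\qquad\text{and}\qquad\frac1D\sum_j\phi(u_j)\le\beta .
\]
A set $S$ is feasible in $\cC$ if it is independent in one of the following $s$-wide
matroids.
\begin{itemize}
\item For a cheap $u$, the matroid $M_u$ requires $|S\cap B_j|\le u_j+s$ for all $j$.
\item For a row $\rho$, the matroid $M^\rho$ requires
$|(S\setminus A_\rho)\cap B_j|\le s$ for all $j$.
\end{itemize}
Feasible sets have at most $2\ell$ days. The zero vector is cheap. So is $\ell e_j$
for each unit vector $e_j$, because $\beta\ge1/D$.

\subsection{Additive objectives}

\begin{lemma}\label{lem:additive}
Every additive instance on $\cC$ has a $(1-o(1))$-competitive algorithm against the
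almighty adversary.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the largest value of $\LP(M)$ over the matroids that define $\cC$.
By Lemma~\ref{lem:round}, it suffices to prove that $\opt\le(1+o(1))\Lambda$.

Let the prophet choose a matroid $M$ that maximizes $V_M$, breaking ties in a fixed
way. Call row $\rho$ \emph{light} if $M^\rho$ is chosen with probability at most
$\ell^{-4}$. Let $\cE$ be the event that the matroid of a light row is chosen. Let
$V^*$ be the maximum of $V_M$ over all the other matroids. There are at most
$(\ell+1)^D+\ell^4$ of them.

For a day $i$ in a light row $\rho$, put
$y_i(v)=\Pr[M^\rho\text{ is chosen}\mid X_i=v]$. For all other days put $y_i=0$. Then
\begin{equation}\label{eq:y}
\sum_i\E[X_i\,y_i(X_i)]\le\opt,\qquad \sum_i\E[y_i(X_i)]=\ell\Pr[\cE].
\end{equation}
Call day $i$ \emph{telling} if $y_i(X_i)>1/\ell$. This event depends on $X_i$ alone.
By Markov's inequality, it has probability at most $\ell^{-3}$.

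On the event $\cE$, let $W$ be the total value of the non-telling days in the chosen
row. Let $W'$ be the total value of its telling days if there are at least two of
them, and $0$ otherwise. Outside $\cE$, put $W=W'=0$. Let $M_+$ be the partition
matroid with capacity $s+1$ in every block. It can hold the prophet's days outside
the chosen row together with one telling day. Therefore
\begin{equation}\label{eq:split}
\opt\le\E[V^*\one_{\neg\cE}]+\E[V_{M_+}\one_{\cE}]+\E W+\E W'.
\end{equation}

\emph{Bounding $W'$.} Whatever the value of $X_i$, the row of $i$ contains another
telling day with probability at most $\ell^{-2}$. By \eqref{eq:y},
\[
\E W'\le\ell^{-2}\sum_i\E[X_i\one_{i\text{ telling}}]
\le\ell^{-1}\sum_i\E[X_i\,y_i(X_i)]\le\opt/\ell .
\]

\emph{Bounding $W$.} Let $y_i'(v)=y_i(v)$ if $y_i(v)\le1/\ell$, and $y_i'(v)=0$
otherwise. Define
\[
w_j=\sum_{i\in B_j}\E[X_i\,y'_i(X_i)],\qquad
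\pi_j=\frac1\ell\sum_{i\in B_j}\E[y'_i(X_i)]+\frac1{Ds},\qquad
a=\max_j\frac{w_j}{\pi_j}.
\]
By \eqref{eq:y}, $\sum_j\pi_j\le\Pr[\cE]+1/s$. Hence
$\E W=\sum_jw_j\le a\Pr[\cE]+a/s$.

Take a block $j$ that attains $a$, and consider the functions $y_i'/\pi_j$ for
$i\in B_j$. They have total value $a$ and total expected load at most $\ell$. Each of
them is bounded by $Ds/\ell=1/s$. Add them to $1-1/s$ times an optimal solution of
$\LP(M_0)$. The result is feasible for $\LP(M_{\ell e_j})$, so
\[
(1-1/s)\LP(M_0)+a\le\Lambda .
\]
In particular $a\le\Lambda$. Scaling gives $\LP(M_+)\le(1+1/s)\LP(M_0)$, and thus
$\LP(M_+)+a\le\frac{s+1}{s-1}\Lambda$.

\emph{Combining the bounds.} Substituting into \eqref{eq:split} gives
\[
(1-1/\ell)\opt\le\E\big[\max\{V^*,\,V_{M_+}+a\}\big]+\Lambda/s .
\]
The maximum involves $K$ matroids, where $\ln K=O(D\log\ell)=o(s)$. By
Lemma~\ref{lem:few}, the right side is at most $(1+o(1))\Lambda$.
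\end{proof}

\subsection{Contention resolution}

\begin{lemma}\label{lem:crs}
The constraint $\cC$ has a $(b,c-o(1))$-selectable greedy OCRS. If $b=1$, then
$\kappa(\cC)\ge c-o(1)$.
\end{lemma}

\begin{proof}
Every feasible $S$ satisfies $|S\cap B_j|\le u_j+s$ for some $u\ge0$ with
$\sum_ju_j\le\ell$. For the matroids $M^\rho$ one can take $u_j=k$. So for
$x\in b\cP$ there is a real vector $v\ge0$ with $x(B_j)\le v_j+s$ and
$\sum_jv_j\le b\ell$. By concavity, $\sum_j\phi(v_j)\le D\phi(bk)$.

The point $(c,\dots,c)$ therefore lies in the polytope
\[
\Big\{t\in[0,1]^D:\ \sum_jt_j\phi(v_j)\le cD\phi(bk)\Big\}.
\]
Write this point as the mean of a random vertex, and let $J$ be the support of that
vertex. Then $\Pr[j\in J]\ge c$ for all $j$. A vertex has at most one fractional
coordinate, so $\sum_{j\in J}\phi(v_j)\le cD\phi(bk)+1=D\beta$. Hence the vector with
entries $u_j=\lfloor v_j\rfloor\one_{j\in J}$ is cheap.

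Let $\eta=s^{-1/3}$, and let $T$ contain each day independently with probability
$1-\eta$. Let $\cF$ consist of the subsets of $T$ that are independent in $M_u$. Fix
$i\in B_j$ and put $\mu=v_j+s$. Day $i$ is selectable if $j\in J$, $i\in T$, and
fewer than $\mu-1$ other days lie in $R(x)\cap T\cap B_j$. These three events are
independent. The count in the third has mean and variance at most $(1-\eta)\mu$. By
Chebyshev's inequality, the third event fails with probability at most
$\mu/(\eta\mu-1)^2=o(1)$. This proves the first claim.

The three events are also independent of whether $i\in R(x)$. The selectable days of
$R(x)$ form a feasible set, which gives the second claim.
\end{proof}

\subsection{A hard submodular objective}\label{sec:hard}

Let each day be active with probability $p$, and take $r=\lceil p^{-\ell-1}\rceil$
rows. Define
\[
f(S)=\frac1D\sum_{j=1}^D
\Big(1-\prod_{\rho=1}^r\Big(1-\frac{|S\cap A_\rho\cap B_j|}{k}\Big)\Big).
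\]
This is a coverage function. To see this, pick a uniform block $j$, and pick one
uniform day from $A_\rho\cap B_j$ independently for every $\rho$. Then $f(S)$ is the
probability that $S$ contains a picked day. We always have $f(S)\le|S|/\ell$, with
equality for subsets of a row. Call a set \emph{scattered} if it has at most one day
in each row.

\begin{lemma}\label{lem:scatter}
Some row is entirely active with probability at least $1-e^{-1/p}$. Every scattered
feasible set has value at most $\beta+2/s$.
\end{lemma}

\begin{proof}
No row is entirely active with probability $(1-p^\ell)^r\le e^{-1/p}$. A scattered
set has $f(S)=\frac1D\sum_j\phi(|S\cap B_j|)$. If it is independent in $M_u$, this is
at most $\beta+s/k$, because $\phi(u_j+s)\le\phi(u_j)+s/k$. If it is independent in
$M^\rho$, then $|S\cap B_j|\le s+1$ for all $j$, and $f(S)\le(s+1)/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ocrs}]
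Take $D=\lceil2/\eps\rceil$ and $p=\ell^{-3}$, and let $s$ be large. Parts (i) and
(ii) follow from Lemmas~\ref{lem:additive} and~\ref{lem:crs}.

For (iii), Lemma~\ref{lem:scatter} gives $\opt=1-o(1)$. Fix an online algorithm, and
flag an arriving day if a day of its row has already been accepted. At most
$2\ell^2$ days are flagged. By Observation~\ref{obs:flag}, the output is scattered
except with probability $2p\ell^2=o(1)$. Since $f\le1$, the algorithm earns at most
$\beta+o(1)\le c(1-e^{-b})+\eps/2+o(1)$.
\end{proof}

\section{Tightness for All Values of the Parameters}\label{sec:lock}

Fix $\alpha_0,\kappa_0\in(0,1)$ and $\eps>0$. Choose positive integers $d'\le d$ and
$D$, and a number $c\le1$, such that
\begin{equation}\label{eq:choice}
\frac{d'}d>\alpha_0,\qquad c>\kappa_0,\qquad
\frac{d'}d\,\beta_0<(1-1/e)\alpha_0\kappa_0+\eps,
\quad\text{where }\beta_0=(1-1/e)c+\frac1D .
\end{equation}
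In this section, asymptotic notation refers to an integer $\lambda\to\infty$, with
these parameters fixed. Put $p=2^{-\lambda}$.

For $h\in[d]$, \emph{phase} $h$ is a disjoint copy $(\cN_h,\cI_h)$ of the constraint
of Section~\ref{sec:gadget}, with parameters $b=1$, $c$, $D$ and
$s_h=\lambda^{5^h}$. Its number of rows and its objective $f_h$ are as in
Section~\ref{sec:hard}, for this value of $p$. Its row length $\ell_h=Ds_h^2$ is
polynomial in $\lambda$. With $n_h=|\cN_h|$, we have
\[
\ln n_h=O(\lambda s_h^2),\qquad
\ln|\cI_h|\le2\ell_h\ln(n_h+1)=O(\lambda s_h^4).
\]
A \emph{key} for phase $h$ is a tuple
$(I_1,\dots,I_{h-1})\in\cI_1\times\dots\times\cI_{h-1}$. Phase $1$ has only the empty
key. Since $s_h=s_{h-1}^5$ for $h\ge2$, the number $K_h$ of keys satisfies
$\ln K_h=o(s_h/\lambda)$.

\begin{lemma}\label{lem:color}
For large $\lambda$, one can assign to each key for phase $h$ a coloring of $\cN_h$
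with $\lambda$ colors so that every set of at least $s_h$ days misses some color
under at most $2\lambda\ln n_h$ keys.
\end{lemma}

\begin{proof}
It suffices to consider sets of exactly $s_h$ days. Choose all colors independently
and uniformly. A fixed set misses a color under a fixed key with probability at most
$\lambda e^{-s_h/\lambda}$. Let $m$ be the least integer above $2\lambda\ln n_h$. The
probability that some set misses a color under $m$ different keys is at most
\[
n_h^{s_h}\big(K_h\lambda e^{-s_h/\lambda}\big)^m
\le n_h^{s_h}e^{-ms_h/(2\lambda)}<1 .\qedhere
\]
\end{proof}

Fix such colorings. For a set $S$ of days, write $S_h=S\cap\cN_h$. The set $S$ is
feasible in our new constraint $\cC$ if it has one of two forms.
\begin{enumerate}
\item[(a)] Each $S_h$ belongs to $\cI_h$, and at most $d'$ of them are non-empty.
\item[(b)] There are sets $I_h\in\cI_h$ and a color $z$ such that, for every $h$, we
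have $S_h\subseteq I_h$ and no day of $S_h$ has color $z$ under the key
$(I_1,\dots,I_{h-1})$.
\end{enumerate}
This family is downward-closed, and all its members satisfy $S_h\in\cI_h$.

\begin{lemma}\label{lem:lock-easy}
We have $\alpha(\cC)\ge d'/d-o(1)$ and $\kappa(\cC)\ge c-o(1)$.
\end{lemma}

\begin{proof}
In an additive instance, $\opt$ is at most the sum of the prophet values of the
phases. Run the algorithm of Lemma~\ref{lem:additive} in the $d'$ phases with the
largest prophet values. The output has form (a), which proves the first bound.

If $x\in\cP$, then the restriction of $x$ to each phase lies in the polytope of that
phase. Fix $w\ge0$. Lemma~\ref{lem:crs} gives sets $I_h\in\cI_h$ inside $R(x)$ of
total expected weight at least $(c-o(1))\sum_iw_ix_i$. Color each $I_h$ by the key
$(I_1,\dots,I_{h-1})$, and delete a uniformly random color. The result has form (b),
and each day survives with probability $1-1/\lambda$.
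\end{proof}

\begin{lemma}\label{lem:lock-hard}
We have $\sigma(\cC)\le(d'/d)\beta_0+o(1)$.
\end{lemma}

\begin{proof}
Let $f(S)=\sum_hf_h(S_h)$. Each day is active with probability $p$, and the phases
arrive in the order $d,d-1,\dots,1$.

With probability $1-o(1)$, every phase has an entirely active row. The prophet takes
these rows as the sets $I_h$ and deletes a random color. Each $f_h$ is additive on a
row, so $\opt\ge d-o(1)$.

Now fix an online algorithm, and let $S$ be its output. Flag an arriving day $i$ of
phase $g$ in either of the following cases.
\begin{itemize}
\item A day of its row has already been accepted.
\item For some $h>g$ we have $|S_h|\ge s_h$, and $i\in I_g$ for a key
$(I_1,\dots,I_{h-1})$ under which $S_h$ misses a color.
\end{itemize}
The second case depends only on phases that have ended. By Lemma~\ref{lem:color}, the
number of flagged days is polynomial in $\lambda$. Since $p=2^{-\lambda}$,
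Observation~\ref{obs:flag} shows that no flagged day is active, except with
probability $o(1)$.

Assume that no flagged day is active. Then each $S_h$ is scattered, and
$f_h(S_h)\le\beta_0+o(1)$ by Lemma~\ref{lem:scatter}. If $S$ has form (a), it follows
that $f(S)\le d'\beta_0+o(1)$.

Suppose that $S$ has form (b), with sets $I_1,\dots,I_d$. If $|S_h|\ge s_h$, then all
days of $I_1\cup\dots\cup I_{h-1}$ are flagged, so $S_g=\emptyset$ for $g<h$. Hence at
most one phase has $|S_h|\ge s_h$. Every other phase contributes at most
$s_h/\ell_h=o(1)$, so $f(S)\le\beta_0+o(1)$.

Since $f\le d$ always, the algorithm earns at most $d'\beta_0+o(1)$.
\end{proof}

Lemmas~\ref{lem:lock-easy} and~\ref{lem:lock-hard}, together with \eqref{eq:choice},
prove Theorem~\ref{thm:main}(ii) for large $\lambda$.

\section{A Separation of Order Nearly $\log^2n$}\label{sec:large}

A \emph{code} assigns a word in $[q]^m$ to each of its \emph{messages}. We identify a
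word $v$ with the set of \emph{points} $\{(j,v_j):j\in[m]\}$, and call $j$ the
\emph{position} of a point. The following lemma is a standard random coding bound,
proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:code}
Let $1\le t\le m\le q^{1/16}$, let $W\le q^{t/8}$, and let $0<p<1$. Assign
independent uniform words to $W$ messages.
\begin{enumerate}
\item[(i)] With probability at least $1-1/(q-1)$, for every $A\subseteq[m]\times[q]$
with $|A|\le m\sqrt q$, at most $12|A|/t$ messages have a word with $t$ or more points
in $A$.
\item[(ii)] With probability at least $1-2^{mq}\exp(-W(p/2)^m)$, every $A$ that has
at least $pq/2$ points in each position contains one of the words.
\end{enumerate}
\end{lemma}

We call $t$ the \emph{threshold} of the code.

\subsection{The constraint}

Let $L$ be a large integer, and let $10/L\le\eps\le1/2$. For $h\in[L]$ put
\[
q=L^{80L},\quad p=L^{-6},\quad \delta=\frac{10}{\eps L}\le1,\quad
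m_h=L^{2h+10},\quad t_h=\frac{m_h}{L},\quad s_h=\frac{m_h}{L^2},\quad W_h=L^{10m_h}.
\]
A \emph{path} is a tuple $w=(w_1,\dots,w_L)$ with $w_h\in[W_h]$. For each $h$ we fix
two codes of length $m_h\le q^{1/16}$.
\begin{itemize}
\item The \emph{symbol code} $C_h$ has the messages $w_h$ and threshold $t_h$. We
have $W_h=q^{t_h/8}$ and $W_h(p/2)^{m_h}=(L^4/2)^{m_h}\ge2m_hq$. So we can choose
$C_h$ to have both properties in Lemma~\ref{lem:code}.
\item The \emph{tag code} $T_h$ has the prefixes $w_{<h}$ as messages, and threshold
$s_h$. There are at most $q^{s_h/8}$ prefixes, because $\sum_{g<h}m_g\le m_h/L$. So
we can choose $T_h$ to have property (i).
\end{itemize}
\emph{Layer} $h$ is a set of days $\cN_h=[m_h]\times[q]\times[q]$, and the layers are
taken to be disjoint. The coordinates of a day are its position, tag and symbol. A
day \emph{projects} to the point (position, tag) for the code $T_h$, and to the point
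(position, symbol) for the code $C_h$. A path defines the set $H(w)=\bigcup_hH_h(w)$,
where
\[
H_h(w)=\big\{\big(j,\ T_h(w_{<h})_j,\ C_h(w_h)_j\big):j\in[m_h]\big\}\subseteq\cN_h .
\]
The set $H_h(w)$ depends only on $w_1,\dots,w_h$, and it projects bijectively onto
each of its two words.

Split the positions of layer $h$ into $L$ intervals of length $t_h$. A \emph{block}
consists of all days of one layer whose position lies in one interval. There are
$L^2$ blocks. A \emph{core} is either a block or a set $H(w)$.

A \emph{budget} is an integer vector $u$ with $u_h\ge s_h$ for all $h$. Its
\emph{cost} is $\sum_hu_h/m_h$. For a set $G$ and a budget $u$, the matroid $M_{G,u}$
requires $|(S\setminus G)\cap\cN_h|\le u_h$ for all $h$. It is $L^{10}$-wide. A set is
feasible in $\cC$ if it is independent in $M_{G,u}$ for some core $G$ and some budget
$u$ of cost at most $\delta$.

\subsection{Additive objectives}

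\begin{lemma}\label{lem:large-easy}
For large $L$, every additive instance on $\cC$ has a $(1-\eps)$-competitive
algorithm against the almighty adversary.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the largest value of $\LP(M)$ over the matroids that define $\cC$.
Every block is feasible, so
\begin{equation}\label{eq:mass}
\sum_i\E X_i\le L^2\,\opt .
\end{equation}
Fix a rule by which the prophet chooses an optimal set, together with its core and
budget. Let $O$ be the chosen core if it comes from a path, and $O=\emptyset$
otherwise. Call day $i$ \emph{telling} if $\Pr[i\in O\mid X_i]>L^{-4}$. By
\eqref{eq:mass}, the non-telling days of $O$ have expected value at most $\opt/L^2$.

Let $R$ be the set of telling days. Days belong to $R$ independently, and
$\Pr[i\in R]\le L^4\Pr[i\in O]$. The set $O$ has at most one day in each position of
each layer. So $R$ has at most $L^4$ days there in expectation.

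\smallskip
\emph{Step 1: short lists.} Consider one of the $2L$ codes, with length $m$ and
threshold $t$. Let $\bar R$ be the projection of the telling days in its layer. Points
belong to $\bar R$ independently. Let $A$ be the deterministic set of points that do
so with probability above $q^{-1/4}$. Then $|A|\le mL^4q^{1/4}\le m\sqrt q$. Call a
message \emph{listed} if its word has at least $t$ points in $A$. By
Lemma~\ref{lem:code}(i), at most $12L^2\sqrt q\le q$ messages are listed.

The probability that some word has at least $t$ points in $\bar R\setminus A$ is at
most
\[
q^{t/8}m^tq^{-t/4}\le q^{-t/16}.
\]
Summed over all codes, this is less than $L^{-4}$. Let $\cE$ be the event that, in
some code, some word has \emph{more than} $t$ points in $\bar R\setminus A$. If $\cE$
occurs, then at least $t$ of these points remain after any one day $i$ is deleted from
$R$. Since $R\setminus\{i\}$ is independent of $X_i$, we get
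$\Pr[\cE\mid X_i]\le L^{-4}$. By \eqref{eq:mass}, the event $\cE$ contributes at most
$\opt/L^2$ to the prophet's value.

\smallskip
\emph{Step 2: few matroids.} Suppose that $\cE$ does not occur. Then the word of every
unlisted message has fewer than $2t$ points in $\bar R$. Suppose also that the prophet
uses the core $H(w)$ and the budget $u$.

Let $h$ be the largest index with $|H_h(w)\cap R|\ge2s_h$, or $h=1$ if there is none.
Then $w_{<h}$ is either empty or listed in $T_h$. If $w_h$ is listed in $C_h$, put
$G'=\bigcup_{g\le h}H_g(w)$. Otherwise put $G'=\bigcup_{g<h}H_g(w)$. In both cases
$(H(w)\cap R)\setminus G'$ has at most $2t_h$ days in layer $h$ and at most $2s_g$
days in every other layer $g$.

Remove the non-telling days of $O$ from the prophet's set. What remains is independent
in $M_{G',u'}$, where $u'_g=u_g+2s_g+2t_h\one_{g=h}$. The cost of $u'$ is at most
$\delta+4/L$. If the prophet's core is a block, the same conclusion holds with $G'$
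equal to that block and $u'=u$.

The set $G'$ ranges over a fixed family of at most $Lq(q+1)+L^2$ sets. There are at
most $(2m_L)^L$ budgets of cost at most $\delta+4/L$. So the number $K$ of these
matroids satisfies $\ln K=O(L^2\log L)$, and Lemma~\ref{lem:few} gives
\begin{equation}\label{eq:list}
(1-2/L^2)\,\opt\le\big(1+O(L^{-3})\big)\max_{G',u'}\LP(M_{G',u'}).
\end{equation}

\emph{Step 3: restoring the budget.} Let $\gamma=1-\eps/2=1-5/(\delta L)$, and put
$u''_g=\lfloor\gamma u'_g\rfloor+s_g\ge\gamma u'_g$. This budget has cost at most
$\gamma\delta+4/L+1/L=\delta$. Let $G$ be a core containing $G'$. Multiplying a
solution of $\LP(M_{G',u'})$ by $\gamma$ gives a solution of $\LP(M_{G,u''})$. Hence
$\gamma\LP(M_{G',u'})\le\Lambda$.

By \eqref{eq:list} and Lemma~\ref{lem:round}, some algorithm has ratio
$1-\eps/2-O(L^{-2})$. This is at least $1-\eps$ for large $L$, since $\eps\ge10/L$.
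\end{proof}

\subsection{The hard instance}

Let each day be active with probability $p$, and give an active day of layer $h$ the
weight $1/m_h$. The layers arrive in the order $L,L-1,\dots,1$. Let $\cM$ be the
partition matroid whose parts are the blocks, with capacity $t_h$ in layer $h$. For a
set $S$ of active days, define
\[
f(S)=\sum_{h=1}^L\ \sum_{\text{blocks }B\subseteq\cN_h}
\frac{\min\{|S\cap B|,\,t_h\}}{m_h}.
\]
This is the weighted rank function of $\cM$, so it is monotone and submodular. Each
set $H(w)$ is independent in $\cM$ and has value $L$.

\begin{lemma}\label{lem:large-hard}
With probability $1-o(1)$ as $L\to\infty$, some set $H(w)$ is entirely active. The
output $S$ of every online algorithm for $\cC$ satisfies $\E f(S)=O(1/(\eps L))$.
\end{lemma}

\begin{proof}
By a Chernoff bound, every choice of layer, position and tag has at least $pq/2$
active symbols, except with probability $Lm_Lq\,e^{-pq/8}=o(1)$. On this event we
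choose $w_1,w_2,\dots$ in turn. The prefix $w_{<h}$ fixes the tags of layer $h$, and
Lemma~\ref{lem:code}(ii) then supplies $w_h$ such that $H_h(w)$ is entirely active.

Fix an online algorithm. At any time, call a message \emph{exposed} if its word has at
least the threshold number of points in the projection of the days accepted so far
from its layer. Exposed messages stay exposed. We flag days only while the accepted
set has at most $2m_h$ days in every layer $h$. During this period,
Lemma~\ref{lem:code}(i) allows at most $24L^2$ exposed messages in each tag code and
at most $24L$ in each symbol code.

Flag an arriving day of layer $g$ if it lies in $H_g(w)$ for a path $w$ that satisfies
one of the following conditions.
\begin{itemize}
\item For some $h>g$, the prefix $w_{<h}$ is exposed in $T_h$.
\item The prefix $w_{<g}$ is exposed in $T_g$, and $w_g$ is exposed in $C_g$.
\end{itemize}
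At most $24L^3+576L^3=600L^3$ tuples $(w_1,\dots,w_g)$ ever qualify. So at most
$600L^3m_g$ days of layer $g$ are flagged. By Observation~\ref{obs:flag}, the active
flagged days have expected total weight at most $600pL^4=O(L^{-2})$.

Fix a core and a budget that make $S$ feasible. The days of $S$ outside the core have
weight at most $\delta$. If the core is a block, then $f(S)\le\delta+1/L$.

Otherwise the core is some $H(w)$. Then $S$ has at most $2m_h$ days in each layer, so
flagging never stopped. Let $h$ be the largest index with $|S\cap H_h(w)|\ge s_h$, or
$h=1$ if there is none. We bound the weight of the unflagged days of $S\cap H(w)$.
\begin{itemize}
\item Each layer $g>h$ contributes less than $s_g/m_g=1/L^2$.
\item Once $t_h$ days of $H_h(w)$ have been accepted, both $w_{<h}$ and $w_h$ are
exposed. So layer $h$ contributes at most $t_h/m_h=1/L$.
\item The layers $g<h$ arrive after $w_{<h}$ is exposed, so they contribute nothing.
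\end{itemize}
Altogether $\E f(S)\le\delta+2/L+O(L^{-2})=O(1/(\eps L))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The number of days is $n=q^2\sum_hm_h=L^{\Theta(L)}$, and it does not depend on
$\eps$. Thus $L=\Theta(\log n/\log\log n)$. For large $L$, the condition
$\eps\ge(\log n)^{-1/2}$ implies $\eps\ge10/L$.

Lemma~\ref{lem:large-easy} gives the additive guarantee for $\cC$. The matroid $\cM$
is $L^{11}$-wide and $\LP(\cM)\ge\E V_\cM$, so Lemma~\ref{lem:round} gives the
guarantee for $\cM$.

By Lemma~\ref{lem:large-hard}, the prophet earns $(1-o(1))L$ on the SPI instance,
while online algorithms earn $O(1/(\eps L))$. Hence $\sigma(\cC)=O(1/(\eps L^2))$.

Finally, use the same weights as additive values under $\cC\cap\cM$. The sets $H(w)$
remain feasible, and the additive value of every feasible set of active days equals
its value under $f$. The same bound therefore holds for $\alpha(\cC\cap\cM)$.
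\end{proof}

\section{Conclusion}\label{sec:conclusion}

For general downward-closed constraints, an additive prophet inequality alone gives no
constant guarantee for submodular objectives or for intersections. For monotone
objectives and a known order, the worst-case loss is the product of two correlation
gaps, that of the objective and that of the constraint.

Several questions remain. For non-monotone objectives, our results place the best
constant in front of $\alpha\kappa$ between $1/e$ and $1-1/e$, and we do not know its
value. The proof of Theorem~\ref{thm:main}(i) uses knowledge of the order, and it
would be interesting to find its analogue against the almighty adversary. It is also
open whether the separation occurs in a familiar class of combinatorial constraints.

\begin{thebibliography}{99}\small

\bibitem{abhkm} H.~Abdi, K.~Banihashem, M.~Hajiaghayi, S.~Kintali, and D.~Mittal.
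Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

\bibitem{adsy} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye.
Price of correlations in stochastic optimization.
\emph{Operations Research}, 60(1):150--162, 2012.

\bibitem{bik} M.~Babaioff, N.~Immorlica, and R.~Kleinberg.
Matroids, secretary problems, and online mechanisms. In \emph{SODA}, 2007.

\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a submodular set function subject to a matroid constraint.
In \emph{IPCO}, 2007.

\bibitem{cl} C.~Chekuri and V.~Livanos.
On submodular prophet inequalities and correlation gap. arXiv:2107.03662, 2021.

\bibitem{cvz} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention
resolution schemes. In \emph{STOC}, 2011.

\bibitem{fns} M.~Feldman, J.~Naor, and R.~Schwartz.
A unified continuous greedy algorithm for submodular maximization.
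In \emph{FOCS}, 2011.

\bibitem{fsz} M.~Feldman, O.~Svensson, and R.~Zenklusen.
Online contention resolution schemes. In \emph{SODA}, 2016.

\bibitem{fz} M.~Feldman and R.~Zenklusen.
The submodular secretary problem goes linear.
\emph{SIAM Journal on Computing}, 47(2):330--366, 2018.

\bibitem{hks} M.~Hajiaghayi, R.~Kleinberg, and T.~Sandholm.
Automated online mechanism design and prophet inequalities. In \emph{AAAI}, 2007.

\bibitem{kw} R.~Kleinberg and S.~M. Weinberg.
Matroid prophet inequalities. In \emph{STOC}, 2012.

\bibitem{ks} U.~Krengel and L.~Sucheston.
Semiamarts and finite values. \emph{Bull.\ Amer.\ Math.\ Soc.}, 83(4):745--747, 1977.

\bibitem{ls} E.~Lee and S.~Singla.
Optimal online contention resolution schemes via ex-ante prophet inequalities.
In \emph{ESA}, 2018.

\bibitem{lucier} B.~Lucier.
An economic view of prophet inequalities.
\emph{SIGecom Exchanges}, 16(1):24--47, 2017.

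\bibitem{qs} F.~V. Qiu and S.~Singla.
Submodular dominance and applications. arXiv:2207.04957, 2022.

\bibitem{rub} A.~Rubinstein.
Beyond matroids: secretary problem and prophet inequality with general constraints.
In \emph{STOC}, 2016.

\bibitem{rs17} A.~Rubinstein and S.~Singla.
Combinatorial prophet inequalities. In \emph{SODA}, 2017.

\bibitem{rs26} A.~Rubinstein and S.~Singla.
Secretary, prophet, and stochastic probing via big-decisions-first.
arXiv:2604.00437, 2026.

\bibitem{zhang} H.~Zhang.
Tight bounds for downward-closed prophet and secretary problems.
arXiv:2611.16880, 2026.

\bibitem{zz} H.~Zhang and Y.~Zhang.
Optimal prophet inequality for unions of easy systems. arXiv:2611.35467, 2026.

\end{thebibliography}

\appendix

\section{Useful Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:round}}

Let $y$ be optimal for $\LP(M)$, and put $\eta=s^{-1/3}$. Mark day $i$ with
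probability $(1-\eta)y_i(X_i)$. Accept a marked day whenever its part has room.

A marked day $i\in Q$ is accepted in every order if fewer than $u_Q$ other days of $Q$
are marked. The number of these days is independent of $X_i$ and of the mark of $i$.
Its mean and variance are at most $(1-\eta)u_Q$. By Chebyshev's inequality, it reaches
$u_Q$ with probability at most $1/(\eta^2u_Q)\le\eta$. The algorithm therefore earns at
least $(1-\eta)^2\LP(M)$. \qed

\subsection{Proof of Lemma~\ref{lem:few}}

Let $\Lambda=\max_j(\LP(M_j)+a_j)$. We may assume that $\Lambda>0$. Put
$\theta=\Lambda/s$. For each $j$, linear programming duality gives prices
$\tau_Q\ge0$ on the parts of $M_j$ such that
\[
\LP(M_j)=\sum_Qu_Q\tau_Q+\sum_i\E\big(X_i-\tau_{Q(i)}\big)^+,
\]
where $Q(i)$ is the part that contains $i$. Since $u_Q\ge s$, all prices are at most
$\theta$. Define
\[
Y=\sum_i(X_i-\theta)^+,\qquad
Y_j=a_j+\sum_Qu_Q\tau_Q+\sum_i\big(\min\{X_i,\theta\}-\tau_{Q(i)}\big)^+ .
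\]
Then $V_{M_j}+a_j\le Y+Y_j$ on every outcome, and $\E[Y+Y_j]\le\Lambda$. The term $Y$
does not depend on $j$. Hence
\[
\E\Big[\max_j(V_{M_j}+a_j)\Big]\le\Lambda+\E\Big[\max_j(Y_j-\E Y_j)\Big].
\]
The random part of $Y_j$ is a sum of independent variables in $[0,\theta]$, with total
mean at most $\Lambda=s\theta$. For $0<\eta\le1$, the inequality $e^x\le1+x+x^2$ on
$[0,1]$ gives
\[
\E\exp\big(\eta(Y_j-\E Y_j)/\theta\big)\le e^{\eta^2s}.
\]
Summing over $j$ and applying Jensen's inequality,
\[
\E\Big[\max_j(Y_j-\E Y_j)\Big]\le\frac\theta\eta\big(\ln K+\eta^2s\big).
\]
For $\eta=\sqrt{(\ln K)/s}$, the right side equals $2\eta\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

For (i), fix a set $A$ of size $z$ with $1\le z\le m\sqrt q$. A random word has at
least $t$ points in $A$ with probability at most $(z/q)^t\le q^{-3t/8}$. Let $r$ be the
least integer above $12z/t$. The probability that $r$ different messages have such words
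is at most
\[
\big(Wq^{-3t/8}\big)^r\le q^{-tr/4}\le q^{-3z}.
\]
There are at most $(mq)^z\le q^{2z}$ sets of size $z$. The total failure probability is
thus at most $\sum_{z\ge1}q^{-z}=1/(q-1)$.

For (ii), a random word lies in a fixed set $A$ of the stated kind with probability at
least $(p/2)^m$. So $A$ contains no word with probability at most $\exp(-W(p/2)^m)$.
There are at most $2^{mq}$ sets $A$. \qed

\end{document}
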